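# The Price of Privacy for Last-Iterate Convergence in Zero-Sum Games with Bandit Feedback and Opponent Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In zero-sum games with $d$ actions per player, bandit feedback and observed opponent actions, Hait et al. (2026) obtain $t^{-1/2}$ last-iterate convergence. Zhang (2026) sharpens this to $\tilde O(\sqrt{d/t})$, the rate of a single $d$-armed bandit. A leading application is preference learning, where the payoffs are personal data. Can these guarantees be made $\varepsilon$-differentially private at the price paid in bandits, an extra term $d/(\varepsilon t)$?

We show that they cannot. For every private learner there is a game in which the duality gaps of its first $T$ strategy pairs average
$$\Omega\big(\min\{1,\ (d/(\varepsilon T))^{2/3},\ d^{4/3}/(\varepsilon T)\}\big).$$
The bound allows central control and correlated actions, and it extends to dueling bandits. The exponent $4/3$ is exact: a randomly perturbed form of phased log-barrier minimax optimization has last-iterate gap $\tilde O(d^{4/3}/\sqrt t+d^{4/3}/(\varepsilon t))$. The lower bound hides a chain of payoffs that near-equilibrium play can uncover only one link at a time.

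## 1 Introduction

Last-iterate convergence asks that the strategies actually played approach equilibrium, so the players must explore while playing well. With bandit feedback alone, the best published high-probability rate for zero-sum games is $t^{-1/4}$ (Fiegel et al., 2026). Hait et al. (2026) showed that seeing the opponent's action helps: their algorithm PMO-LB has duality gap $\tilde O(d^2/\sqrt t)$. Zhang (2026) then reached $\tilde O(\sqrt{d/t})$, which is optimal even for one player. In this model, a game is therefore no harder than a bandit.

Both papers are motivated in part by learning from human preferences. There each payoff comes from a different person, and later recommendations should not reveal it. For bandits, differential privacy costs only an additive $\tilde O(d/(\varepsilon t))$. PMO-LB also looks easy to privatize, since it uses each payoff once, inside an average. So we ask: *under differential privacy, is last-iterate convergence in a game still as easy as in a bandit?*

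**Contribution.** The answer is no, and we determine the optimal coefficient of $1/(\varepsilon t)$.

- Theorem 4.1 proves the lower bound stated in the abstract. For example, if $d\ge1/\varepsilon$ and $T=d/\varepsilon^2$, the average gap is $\Omega(\varepsilon^{2/3})$ in games and $\tilde O(\varepsilon)$ in bandits.
- Theorem 5.1 gives a private anytime algorithm whose privacy term is $\tilde O(d^{4/3}/(\varepsilon t))$.

The bounds match up to logarithms for $d^2/\varepsilon\le t\le1/\varepsilon^2$. We do not determine the minimax rate everywhere. Our algorithm's $t^{-1/2}$ term has a worse dependence on $d$ than Zhang's, and the exponent $2/3$ for $t\ll d^2/\varepsilon$ is only a lower bound.

**Related work.** The closest private result is that of Qiao and Wang (2024) on self-play in Markov games. Specialized to matrix games, it bounds the cumulative duality gap by $\tilde O(d\sqrt T+d^2/\varepsilon)$. Theorem 5.1 gives a last-iterate version of this bound and improves it when its second term dominates. The earlier lower bounds that we know for this problem come from bandits and are linear in $d$ (Shariff and Sheffet, 2018; Azize and Basu, 2022).

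**Connection to existing techniques.** Our hard game combines a bidiagonal chain, familiar from oracle lower bounds (see Kornowski and Shamir, 2024), with pointer chasing (Nisan and Wigderson, 1993). Its analysis uses the classical switching method for random permutations and an adaptive form of the coupling argument of Karwa and Vadhan (2018).

Our algorithm uses objective perturbation (Chaudhuri et al., 2011; Kifer et al., 2012) and interior-point path following. The negative log-barrier term comes from Hait et al. (2026). Mixing each iterate with the previous phase's output appears in Zhang (2026).

## 2 Preliminaries

**General notations.** We write $[d]=\{1,\dots,d\}$ and $\Delta_d$ for the simplex. Square roots of vectors are taken coordinatewise. The notation $\tilde O$ hides logarithms of $d$, $t$, $1/\delta$ and the inverse failure probability.

**Two-player zero-sum games.** For a matrix $A\in[-1,1]^{d\times d}$, the row player minimizes $x^\top Ay$ and the column player maximizes it. The duality gap is
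$$\mathrm{DGap}(x,y)=\max_j\,(A^\top x)_j-\min_i\,(Ay)_i .$$

**Private learning with bandit feedback and opponent actions.** The user of round $t$ holds a table $R_t\in[-1,1]^{d\times d}$. The tables are independent with mean $A$. The learner, meaning both players together, chooses $(x_t,y_t)$ and draws $i_t\sim x_t$ and $j_t\sim y_t$. It observes both actions and the payoff $r_t=R_t(i_t,j_t)$. The players may share secret randomness.

The *transcript* is the sequence of action pairs. The learner is *$(\varepsilon,\delta)$-private* if, for any two fixed table sequences that differ in one round, the transcript laws satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$. We always assume $0<\varepsilon\le1$.

Our lower bound allows $i_t$ and $j_t$ to be correlated. Our algorithm draws them independently, and it remains private if its mixed strategies are published too.

## 3 The Challenges: Why the Bandit Approach Fails

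This section gives intuition and is not used in the proofs.

**Bandits.** Private successive elimination (Sajed and Sheffet, 2019) pulls each surviving arm $\tilde O(\eta^{-2}+(\varepsilon\eta)^{-1})$ times, after which all survivors are $O(\eta)$-optimal. This gives the last-iterate rate $\tilde O(\sqrt{d/t}+d/(\varepsilon t))$. The reason it works is that every relevant arm can be pulled freely.

**Games.** Hait et al. (2026) observe that evaluating a good strategy may require playing a bad one. Suppose a column hides an entry $-\Delta$ in an unknown row. A player whose gap is $\eta$ can give this column probability only about $\eta/\Delta$.

Under constant-variance noise, locating the entry takes about $d/\Delta^2$ plays of the column, hence $d/(\Delta\eta)$ rounds. Large entries are therefore cheap to find. Under privacy it takes $d/(\varepsilon\Delta)$ plays, hence $d/(\varepsilon\eta)$ rounds, however large $\Delta$ is.

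**The exponent $4/3$.** With $\Delta\approx k^2\eta$, a game can contain $k$ such entries, each pointing to the column of the next. Following them takes $kd/(\varepsilon\eta)$ rounds. Searching the whole matrix takes $d^2/(\varepsilon k^2\eta)$ rounds. The two costs balance at $k=d^{1/3}$.

## 4 Our Lower Bound and Analysis

**Theorem 4.1.** *There are absolute constants $c,d_0>0$ such that the following holds for all $d\ge d_0$, $T\ge1$ and $\delta\le\varepsilon d^{-5}$. For every $(\varepsilon,\delta)$-private learner there is an instance on which, with probability at least $c$,*
$$\frac1T\sum_{t=1}^T\mathrm{DGap}(x_t,y_t)\ \ge\ c\min\Big\{1,\ \Big(\frac d{\varepsilon T}\Big)^{2/3},\ \frac{d^{4/3}}{\varepsilon T}\Big\}.$$

**Corollary 4.2.** *Let $T=\lceil d^2/\varepsilon\rceil$. Suppose that on every instance, with probability greater than $1-c$, such a learner has gap at most $a/\sqrt t+b/(\varepsilon t)$ for all $t\le T$. If $a\le\varepsilon^{-1/2}$, then $b=\Omega(d^{4/3}/\log d)$.*

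*Proof.* We may assume $b\ge1$. Gaps are at most $2$, so they sum to $O((d+b\log d)/\varepsilon)$. Theorem 4.1 requires $\Omega(d^{4/3}/\varepsilon)$. ∎

So no coefficient $a(d)$, however large, permits a better privacy term for all $\varepsilon$. Appendix A.3 transfers the theorem to dueling bandits.

### 4.1 The Hard Games

Let $\kappa>0$ be a small absolute constant, and set
$$m=d-1,\qquad \Delta=\min\Big\{1,\frac{\kappa m^2}{\varepsilon T}\Big\},\qquad k=\Big\lceil\Big(\frac{\varepsilon T\Delta}m\Big)^{1/3}\Big\rceil,\qquad \ell=4(k+1).$$
Note that $k\le m^{1/3}+1$. In the lower bound, constants in $O(\cdot)$ do not depend on $\kappa$, and $o(1)$ refers to $d\to\infty$.

Draw a uniform permutation $\pi$ of $[m]$. For $i\in[d]$ and $a\in[m]$, define
$$B_{ia}=\mathbb 1\{i=a\}-\mathbb 1\{i=\pi(a)\},\qquad B_{id}=2/\ell-\mathbb 1\{i=1\}.$$
Each table equals $B$ with probability $\Delta$ and is zero otherwise. Thus $A=\Delta B$.

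We call the entry $(\pi(a),a)$ the *link* of $a$. The *chain* is $v_0=1$, $v_{j+1}=\pi(v_j)$. Let $\mathcal D$ be the event that $v_0,\dots,v_\ell$ are distinct. It has probability $1-\ell/m$.

**Lemma 4.3.** *On $\mathcal D$, every pair $(x,y)$ with gap $G$ satisfies the following.*

1. *If $G\le2\Delta/\ell^2$, then $x_{v_k}\ge1/\ell$.*
2. *For all $j<k$, we have $y_{v_j}\le2y_{v_{j+1}}+2G/\Delta$.*

*Proof.* The value of $B$ lies in $[0,2/\ell^2]$. For the lower bound, take $y$ uniform on $[m]$. For the upper bound, put mass $2(\ell-j)/(\ell(\ell+1))$ on row $v_j$ for $j\le\ell$.

In part 1, every coordinate of $B^\top x$ is therefore at most $4/\ell^2$. Columns $d,v_0,\dots,v_{k-1}$ give $x_{v_k}\ge2/\ell-4(k+1)/\ell^2=1/\ell$.

In part 2, every coordinate of $By$ is at least $-G/\Delta$. Put $\theta=G/\Delta+2y_d/\ell$. The chain rows give $y_{v_0}\ge y_d-\theta$ and $y_{v_{j+1}}\ge y_{v_j}-\theta$. Hence $y_d\le y_{v_{j+1}}+\ell\theta/4$. Substituting this in the definition of $\theta$ gives $\theta\le2G/\Delta+y_{v_{j+1}}$, and the claim follows. ∎

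The row player must thus find the end of the chain. Meanwhile, the column player can put little weight on a column until it has found the next one.

### 4.2 What a Private Transcript Can Reveal

Let $n_0=\lceil1/(\varepsilon\Delta)\rceil$, so that $T\le\kappa m^2n_0$. An entry $e\in[m]^2$ *closes* at the end of the first round $\tau_e\le T$ by which either

- it has been played $n_0$ times, or
- its row or its column has been played at least $mn_0/10$ times.

If this never happens, set $\tau_e=\infty$. The entry is *open in round $t$* if $t\le\tau_e$, which depends only on earlier rounds. At most $10\kappa m$ rows reach the threshold, and likewise for columns. So at most $21\kappa m^2$ entries ever close.

We use the following notation.

- $\mathcal G_t$ is the event that all but at most $m/4$ links are open in round $t$.
- $\tau_j$ is the closing time of the link of $v_j$.
- $Y_j$ counts the plays of column $v_j$ through round $\min(T,\tau_j)$, and $Z_j$ counts the entries of that column closed by then.
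- The *front* $l(t)$ is the least $j<k$ with $t\le\tau_j$, if there is one.

Counting the ways an entry can close gives
$$Z_j\le\min\{m,\ 11Y_j/n_0+10\kappa m\}.\tag{1}$$
Finally, let $U_t(z)=\sum_{j=l(t)+1}^kz_{v_j}$ if $\mathcal D\cap\mathcal G_t$ holds and the front exists. Let $U_t(z)=0$ otherwise.

**Lemma 4.4.** *With $C_0=e^{40}$:*

1. $\Pr(\mathcal G_T^c)=O(\kappa)+o(1)$.
2. *For $j<k$, we have $\frac m4\Pr(\mathcal D,\mathcal G_T,\tau_j\le T)\le C_0\,\mathbb EZ_j+1$.*
3. *For $t\le T$, both $\mathbb EU_t(x_t)$ and $\mathbb EU_t(y_t)$ are at most $5C_0k/m$.*

Part 2 says that finding a link requires searching much of its column. Part 3 says that the chain beyond the front gets only about its uniform share of play. The proof is in Appendix A.

*Proof of Theorem 4.1.* Write $G_t=\mathrm{DGap}(x_t,y_t)$. For a small absolute constant $c_1$, let
$$\Gamma=c_1\min\{T\Delta/k^2,\ km/\varepsilon\}.$$
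Suppose that $\Pr(\sum_tG_t>\Gamma)\le\kappa$, where the probability includes $\pi$. Then the event $\mathcal E=\mathcal D\cap\mathcal G_T\cap\{\sum_tG_t\le\Gamma\}$ fails with probability $O(\kappa)+o(1)$.

*Every link must be searched for.* On $\mathcal E$, at least half of the rounds have $G_t\le2\Gamma/T\le2\Delta/\ell^2$. If also $\tau_j>T$ for some $j<k$, the front exists in every round. Lemma 4.3(1) then gives $\sum_tU_t(x_t)\ge T/(2\ell)$. By Lemma 4.4(3) and Markov's inequality, this has probability $O(k\ell/m)=o(1)$.

The probability in Lemma 4.4(2) is therefore at least $1/2$. Using (1), for small $\kappa$ and large $d$ we obtain
$$\sum_{j<k}\mathbb E[Y_j\mathbb 1_{\mathcal E}]\ \ge\ \frac{kmn_0}{100C_0}.\tag{2}$$

*The search is too slow.* Let $\mathcal E_t=\mathcal D\cap\mathcal G_t\cap\{\sum_{s\le t}G_s\le\Gamma\}$. This event contains $\mathcal E$ and is determined before $j_t$ is drawn. On $\mathcal E_t$, Lemma 4.3(2), applied at the front, gives
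$$\sum_{j<k}\mathbb 1\{t\le\tau_j\}\,y_{t,v_j}\le3U_t(y_t)+2G_t/\Delta .$$
Also $\sum_tG_t\mathbb 1_{\mathcal E_t}\le\Gamma$. Summing over $t$ and using Lemma 4.4(3),
$$\sum_{j<k}\mathbb E[Y_j\mathbb 1_{\mathcal E}]\le\frac{15C_0kT}m+\frac{2\Gamma}\Delta\le(15C_0\kappa+2c_1)\,kmn_0 .$$
For small $\kappa$ and $c_1$, this contradicts (2). So for some fixed $\pi$ we have $\sum_tG_t>\Gamma$ with probability at least $\kappa$.

If $\varepsilon T\le m$, then $\Delta=k=1$ and $\Gamma/T=c_1$. Otherwise $\Gamma/T$ is of order $\Delta^{1/3}(m/(\varepsilon T))^{2/3}$, which is the stated bound. ∎

## 5 Our Algorithm and Analysis

Let $n=2d$, and view a strategy pair as a vector $z\in\mathcal Z=\Delta_d\times\Delta_d\subset\mathbb R^n$. With
$$S=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},$$
we have $\mathrm{DGap}(z)=\max_{z'\in\mathcal Z}z^\top Sz'$. The matrix $\hat S$ is formed in the same way from an estimate $\hat A$.

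Fix a failure probability $\beta$ and a large absolute constant $C$. Phase $s\ge0$ has accuracy $\eta=2^{-s}$. It uses the $K\in[1,d^{1/3}]$ that minimizes $K^2/\eta^2+1/(K^2\varepsilon\eta)$, together with
$$L=C\Big(s+\log\frac{2d}{\delta\beta}\Big),\qquad\mu=\frac\eta L,\qquad\rho=\frac1{K^2},\qquad\sigma=\frac\eta{KL^3},$$
$$J=\lceil KL^2\rceil,\qquad N=\Big\lceil\frac{nL^4}{\varepsilon\eta}\Big\rceil,\qquad N_0=\Big\lceil\frac{4n^2L}{\sigma^2}+Nn\rho\Big\rceil .$$
Let $\chi(\theta)=(\theta-1)_+^2/(2-\theta)$ on $[0,2)$.

> **Algorithm 1: Perturbed Phased Minimax Optimization**
>
> Let $w$ be the uniform pair. For each phase $s=0,1,\dots$:
>
> 1. Discard all data. Set $u_i=\min(1,nw_i)$ and $q_0=0$. Play $w$ for $N_0$ rounds.
> 2. For each epoch $k=1,\dots,J$:
>    - From the rounds of this phase so far, compute $W_{ij}=\sum_tx_{t,i}y_{t,j}$ and $\hat A_{ij}=W_{ij}^{-1}\sum_tr_t\mathbb 1\{(i_t,j_t)=(i,j)\}$.
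>    - Set $\alpha=\alpha_k=\frac34(k/J)^2$. Draw $\zeta\sim\mathcal N(0,I_n/L)$ and clip each coordinate to $[-\frac12,\frac12]$.
>    - Find $p\in\mathcal Z$ such that $\langle\alpha\hat Sp+g(p),z-p\rangle=0$ for all $z\in\mathcal Z$. Here $q_i=\alpha p_i/u_i$ and
> $$g_i(p)=-\frac\eta{np_i}+\frac\mu{u_i}\Big[\log\frac{np_i}{u_i}+\frac{\zeta_i\rho}{\rho+q_i}+\chi\Big(\frac{q_i}{50(q_{k-1,i}+\rho)}\Big)\Big].$$
>    - Set $q_k=q$. Play $z_k=(1-\alpha)w+\alpha p$ for $N$ rounds.
> 3. Set $w=z_J$.

The first term of $g$ is the log-barrier of PMO-LB. The entropy term makes the solution move slowly with $\alpha$. The noise provides privacy and fades on frequently played actions. The last term enforces the cap
$$q_{k,i}<100(q_{k-1,i}+\rho)\tag{3}$$
on every data set.

**The update is well defined.** Since $\rho q_i/(\rho+q_i)^2\le1/4$,
$$H_i:=\frac{\partial g_i}{\partial p_i}\ \ge\ \frac\eta{np_i^2}+\frac\mu{2u_ip_i}.\tag{4}$$
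The equation for $p$ is thus the optimality condition of a strictly convex–concave game whose regularizers diverge at the boundary of their domain. The domain is nonempty: it contains $w$ when $k=1$ and the previous $p$ when $k>1$. So there is a unique interior solution. By the implicit function theorem, it is continuously differentiable in $(\alpha,\zeta,\hat A)$. As in Hait et al. (2026), we assume that each saddle point is computed exactly.

### 5.1 Main Results and Analysis

**Theorem 5.1.** *For $\delta,\beta\in(0,1)$, Algorithm 1 is $(\varepsilon,\delta)$-private. With probability at least $1-\beta$, for all $t\ge1$,*
$$\mathrm{DGap}(x_t,y_t)=\tilde O\Big(\min_{1\le K\le d^{1/3}}\Big\{\frac{Kd}{\sqrt t}+\frac{d^2}{K^2\varepsilon t}\Big\}\Big).$$

Taking $K=d^{1/3}$ matches Corollary 4.2 up to logarithms.

Write $\|z\|_u=\sum_iz_i/u_i$. Then $\|z\|_u\ge2$ on $\mathcal Z$, and $\|w\|_u\le3$. We use three definitions.

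- A positive pair $w$, with its weights $u$, is *$\eta$-safe* if $w^\top Sz\le\eta(10-\|z\|_u)$ for all $z\in\mathcal Z$. The uniform pair is $1$-safe.
- An estimate $\hat A$ is *accurate* if $|\hat S_{ij}-S_{ij}|\le\sigma/(u_iu_j)$ for all $i,j$.
- The *free solution* $p(\alpha,\zeta,\hat A)$ is the solution with the term $\chi$ removed.

The next two lemmas assume that $w$ is $\eta$-safe, $\hat A$ is accurate, $0<\alpha\le3/4$ and $\|\zeta\|_\infty\le1/2$.

**Lemma 5.2 (Safe play).** *The free solution satisfies $\|p\|_u\le23L$. The pair $(1-\alpha)w+\alpha p$ has gap at most $12\eta$, and it is $\eta/2$-safe when $\alpha=3/4$.*

**Lemma 5.3 (Square-root stability).** *Let $h(\alpha,\zeta,\hat A)=\sqrt q$ at the free solution, with $h=0$ at $\alpha=0$. In the Euclidean norm:*

1. *$h(\alpha,\cdot,A)$ is $\frac12\sqrt\rho$-Lipschitz.*
2. $\|h(\alpha,\zeta,\hat A)-h(\alpha,\zeta,A)\|\le\sqrt\rho$.
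3. $\|h(\alpha,\zeta,A)-h(\alpha',\zeta,A)\|\le L^2|\sqrt\alpha-\sqrt{\alpha'}|$.

Fresh noise can move the vector $h$ a long way. By part 1, however, each single coordinate stays near its mean, and by part 3 that mean moves slowly. Hence the cap is inactive with high probability.

**Lemma 5.4 (Privacy).** *Algorithm 1 is $(\varepsilon,\delta)$-private, even when its mixed strategies are released.*

A payoff is reused in up to $J$ updates. But an update that relies heavily on an entry also plays that entry often, which dilutes its older samples. The privacy losses therefore telescope. Appendix B proves the lemmas and the theorem.

## References

- A. Azize and D. Basu. When privacy meets partial information: A refined analysis of differentially private bandits. NeurIPS, 2022.
- K. Chaudhuri, C. Monteleoni and A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.
- C. Fiegel, P. Ménard, T. Kozuno, M. Valko and V. Perchet. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242, 2026.
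- D. Gale, H. Kuhn and A. Tucker. On symmetric games. *Contributions to the Theory of Games I*, 1950.
- S. Hait, P. Li, H. Luo and M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.
- V. Karwa and S. Vadhan. Finite sample differentially private confidence intervals. ITCS, 2018.
- D. Kifer, A. Smith and A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. COLT, 2012.
- G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
- D. Qiao and Y.-X. Wang. Differentially private reinforcement learning with self-play. NeurIPS, 2024.
- T. Sajed and O. Sheffet. An optimal private stochastic-MAB algorithm based on optimal private stopping rule. ICML, 2019.
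- R. Shariff and O. Sheffet. Differentially private contextual linear bandits. NeurIPS, 2018.
- Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026.

## A Omitted Proofs for the Lower Bound

### A.1 Switching Two Links

For distinct $a,b\in[m]$, let $\pi^{ab}$ be $\pi$ with the values $\pi(a)$ and $\pi(b)$ exchanged. Let $\tau\le T$ be a stopping time of the transcript, defined without reference to $\pi$. Let $\mathcal H$ be the transcript through round $\tau$.

Let $O_{ab}$ indicate that all four entries of $D=\{\pi(a),\pi(b)\}\times\{a,b\}$ are open in round $\tau$. This indicator is the same for $\pi$ and $\pi^{ab}$.

**Lemma A.1.** *For every function $f$ with values in $[0,1]$,*
$$\mathbb E[f(\pi,\mathcal H)O_{ab}]\le C_0\,\mathbb E[f(\pi^{ab},\mathcal H)O_{ab}]+m^{-3}.$$

*Proof.* Fix $\pi$. Let $P_t$ be the law of $\mathcal H$ when the first $t$ tables are generated from $\pi^{ab}$ and the rest from $\pi$. Then $P_{t-1}-P_t=\Delta(Q-Q')$, where $Q$ and $Q'$ fix table $t$ to be the matrix $B$ of $\pi$ and of $\pi^{ab}$, respectively.

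Let $I_t$ indicate that $t\le\tau$ and $(i_t,j_t)\in D$. The two matrices agree outside $D$, so $Q$ and $Q'$ agree on $\{I_t=0\}$.

Privacy is preserved by averaging over tables and by stopping. It gives the inequalities of measures
$$Q\le e^\varepsilon Q'+\nu,\qquad Q'\le e^\varepsilon P_t+\nu',$$
where $\nu$ and $\nu'$ are nonnegative with mass at most $\delta$. Since $e^\varepsilon(e^\varepsilon-1)\le5\varepsilon$, we get $P_{t-1}\le(1+5\varepsilon\Delta I_t)P_t+\nu_t$, with $\nu_t$ of mass at most $3\Delta\delta$. Iterating,
$$P_0\le e^{5\varepsilon\Delta\sum_tI_t}\Big(P_T+\sum_t\nu_t\Big).$$

When $O_{ab}=1$, we have $\sum_tI_t\le4n_0\le8/(\varepsilon\Delta)$, so the factor is at most $C_0$. The additive error is at most $3C_0T\Delta\delta\le3C_0\kappa m^2\delta/\varepsilon\le m^{-3}$. Integrate $fO_{ab}$, average over $\pi$, and substitute $\pi\mapsto\pi^{ab}$. ∎

### A.2 Proof of Lemma 4.4

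Suppose that $\mathcal G_\tau$ holds and the link of $a$ is open in round $\tau$. Its row and its column each contain fewer than $m/10$ entries already played $n_0$ times. If the link of $b$ is also open, the other two entries of $D$ can be closed only by having been played $n_0$ times. Hence
$$\#\{b:O_{ab}=1\}\ge m-1-\frac m4-\frac m5\ge\frac m2 .\tag{5}$$
At least $m/4$ of these $b$ lie outside $V=\{v_0,\dots,v_k\}$.

*Part 1.* Fix $e=(i,a)$. Take $\tau=\min(\tau_e,T)$ and $f=\mathbb 1\{\pi(a)=i,\ \tau_e\le T\}$. At most one $b$ has $\pi^{ab}(a)=i$. Summing Lemma A.1 over $b$ and using (5),
$$\frac m2\Pr(e\text{ is a link},\ \tau_e\le T,\ \mathcal G_{\tau_e})\le C_0\Pr(\tau_e\le T)+m^{-2}.$$
Now sum over $e$. The expected number of links that close in a round where $\mathcal G$ holds is at most $42C_0\kappa m+2/m$. If $\mathcal G_T$ fails, the first $\lfloor m/4\rfloor+1$ links to close are all of this kind. Markov's inequality gives the claim.

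*Part 2.* With the same $e$ and $\tau$, take
$$f=\mathbb 1\{\mathcal D,\ v_j=a,\ \pi(a)=i,\ b\notin V,\ \tau_e\le T\}.$$
Summed over $i,a,b$, the left side of Lemma A.1 is at least $\frac m4\Pr(\mathcal D,\mathcal G_T,\tau_j\le T)$.

Suppose $f(\pi^{ab},\mathcal H)O_{ab}=1$. The switch leaves the first $j$ links of the chain unchanged. So under $\pi$ we have $v_j=a$, $\pi(b)=i$ and $\tau_e\le\min(T,\tau_j)$. There are at most $Z_j$ such triples $(i,a,b)$. The additive errors total at most $1$.

*Part 3.* Take $\tau=t$ and
$$f=\mathbb 1\{\mathcal D,\ l(t)\text{ exists},\ v_{l(t)}=a,\ b\notin V,\ i_t\in\{v_{l(t)+1},\dots,v_k\}\}.$$
Summed over $a,b$, the left side of Lemma A.1 is at least $\frac m4\mathbb EU_t(x_t)$.

Suppose $f(\pi^{ab},\mathcal H)O_{ab}=1$. Then $a$ is also the first node with an open link on the chain of $\pi$, so $(\pi,\mathcal H)$ determines $a$. On the chain of $\pi^{ab}$, the nodes after $a$ up to position $k$ are $\pi(b),\pi^2(b),\dots$. Hence $i_t=\pi^r(b)$ for some $1\le r\le k$. Since $\pi$ is a permutation, at most $k$ values of $b$ qualify.

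Thus $\frac m4\mathbb EU_t(x_t)\le C_0k+1/m$. Replacing $i_t$ by $j_t$ gives the bound for $y_t$. ∎

### A.3 Dueling Bandits

Let $A'=(A+2)/3$ entrywise. The symmetrization of Gale et al. (1950) is the skew-symmetric matrix
$$M=\begin{pmatrix}0&A'&-\mathbf 1\\-A'^\top&0&\mathbf 1\\\mathbf 1^\top&-\mathbf 1^\top&0\end{pmatrix}.$$
For a strategy $z=(p,q,s)$, put $e(z)=\max_j(M^\top z)_j$. Let $x(z)$ and $y(z)$ be $p$ and $q$ normalized, or uniform if they vanish. With $e=e(z)$,
$$A'^\top p\le(s+e)\mathbf 1,\qquad A'q\ge(s-e)\mathbf 1,\qquad\|q\|_1\le\|p\|_1+e.$$
If $e<1/24$, these give $\|p\|_1\ge1/4$ and $q\ne0$. They also bound the gap of $(x(z),y(z))$ in $A'$ by $3e/\|p\|_1$. So its gap in $A$ is at most $48e$, a bound that is trivial for $e\ge1/24$.

A pair $(z,z')$ has gap $e(z)+e(z')$ in $M$. Hence $(x(z),y(z'))$ and $(x(z'),y(z))$ have at most $48$ times that gap in $A$.

To simulate a round of $M$, first draw the blocks containing the two actions. If they are blocks 1 and 2, play the corresponding pair in $A$. Otherwise the payoff is known, so play either pair and ignore the result. The new transcript is a randomized function of the simulated one, so privacy is preserved. Theorem 4.1 therefore holds for skew-symmetric games with $2d+1$ actions, with a smaller $c$.

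## B Omitted Proofs for the Algorithm

Throughout, $\tilde p_i=p_i/u_i$, and $C$ is large enough that $L$ absorbs absolute constants.

### B.1 Proof of Lemma 5.2

Let $M=\|p\|_u$. The inequality $\theta\log\theta\ge2\theta-3$ gives $\sum_i\tilde p_i\log(n\tilde p_i)\ge2M-3$. By skew-symmetry and the equation for $p$, every $z\in\mathcal Z$ satisfies
$$\alpha p^\top\hat Sz=\langle g(p),z-p\rangle\le\eta-\frac\eta n\sum_i\frac{z_i}{p_i}+\mu\Big[\Big(\log(nM)+\frac12\Big)\|z\|_u-\frac32M+3\Big].\tag{6}$$

Take $z=w$. Safety and accuracy bound the left side below by $\alpha(\eta(M-10)-3\sigma M)\ge-10\eta$. Since $3\log M\le M+1$, the right side is at most $\eta+\mu(3\log n+6-M/2)$. Hence $M\le23L$.

Let $w'=(1-\alpha)w+\alpha p$. Replacing $\hat S$ by $S$ in (6) costs at most $\sigma M\|z\|_u$. Moreover,
$$\mu\big(\log(nM)+\tfrac12\big)+\sigma M\le\eta/4\le(1-\alpha)\eta .$$
Adding $1-\alpha$ times the safety inequality for $w$ therefore absorbs all terms in $\|z\|_u$:
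$$w'^\top Sz\le10(1-\alpha)\eta+1.1\eta-\frac\eta n\sum_i\frac{z_i}{p_i}\le12\eta .$$

Now let $\alpha=3/4$, and let $u'$ be the weights of $w'$. Then $p_i\le\frac43w_i'$ and $1/(nw_i')\ge1/u_i'-1$. Using $\|z\|_{u'}\ge2$,
$$w'^\top Sz\le3.6\eta-\tfrac34\eta(\|z\|_{u'}-2)\le\tfrac\eta2(10-\|z\|_{u'}).\qquad∎$$

### B.2 Proof of Lemma 5.3

Vary the parameters along a smooth curve. Let $F$ be the derivative of $\alpha\hat Sp+g(p)$ with $p$ held fixed, and let $H=\mathrm{diag}(H_i)$. Differentiate the equation for $p$ and pair it with $\dot p$. Skew-symmetry gives $\dot p^\top H\dot p=-\langle\dot p,F\rangle$. By (4) and Cauchy–Schwarz,
$$\big\|(\sqrt{\tilde p}\,)'\big\|^2=\sum_i\frac{\dot p_i^2}{4u_ip_i}\le\frac1{2\mu}\sum_i\frac{F_i^2}{H_i}.\tag{7}$$
We may add to $F$ any vector orthogonal to $\mathcal Z-\mathcal Z$. If $F_i=\mu a_i/u_i$, the right side of (7) is at most $\sum_i\tilde p_ia_i^2$.

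*Part 1.* Here $a_i=\dot\zeta_i\rho/(\rho+q_i)$. So $\|\dot h\|^2\le\sum_iq_ia_i^2\le\rho\|\dot\zeta\|^2/4$.

*Part 2.* Move along the segment from $A$ to $\hat A$, every point of which is accurate. Lemma 5.2 gives $|a_i|\le23L\sigma/\mu$. So $\|\dot h\|\le(23L)^{3/2}\sigma/\mu\le\sqrt\rho$.

*Part 3.* Differentiate in $\log\alpha$. The equation for $p$ lets us replace $\alpha Sp$ by $-g(p)$, so we may take
$$F_i=\frac\eta{np_i}+\frac{\mu a_i}{u_i},\qquad|a_i|\le|\log(n\tilde p_i)|+1 .$$
By (4), the first term contributes $O(\eta/\mu)=O(L)$ to (7). In $\sum_i\tilde p_ia_i^2$, the coordinates with $n\tilde p_i\le1$ contribute $O(1)$. The others contribute $O(L^3)$, by Lemma 5.2. Hence
$$\Big\|\frac{\partial h}{\partial\sqrt\alpha}\Big\|=\Big\|\sqrt{\tilde p}+2\frac{\partial\sqrt{\tilde p}}{\partial\log\alpha}\Big\|=O(L^{3/2})\le L^2 .$$
The mass bound also gives $h\to0$ as $\alpha\to0$. ∎

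### B.3 Proof of Lemma 5.4

The equation for $p$ says that $\alpha\hat Sp+g(p)$ is constant on each player's coordinates. Let $\lambda\in\mathbb R^2$ be the two constants. We prove privacy of the extended transcript, which contains all actions and every $(p,\lambda)$.

Change the table of one round. Phase lengths are deterministic and data are discarded between phases. So, conditionally on the extended transcript so far, only the updates of one fixed phase are affected.

With probability at least $1-2nJe^{-L/32}\ge1-\delta$, all noise vectors in that phase satisfy $\|\zeta\|_\infty\le1/4$. Fix an extended transcript that arises in this way from the first data set. Let $i$ and $j$ be the two coordinates played in the changed round. It suffices to bound the log-ratio of the two densities by $\varepsilon$.

**The change in the noise.** Given $(p,\lambda)$, we can solve the equation for $\zeta$. The estimate $\hat A_{ij}$ changes by at most $2/W_{ij}$, and this affects only $\zeta_i$ and $\zeta_j$. In epoch $k$, their absolute changes sum to at most
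$$b_k=\frac{2u_iu_jD_k}{\mu W_{ij}},\qquad\text{where}\quad D_k=q_{k,i}+q_{k,j}+\frac{2q_{k,i}q_{k,j}}\rho .$$

Since $z_{k,i}\ge u_i(\frac1{4n}+q_{k,i})$ and $\rho\ge1/n$, epoch $k$ adds at least $Nu_iu_jD_k/(4n)$ to $W_{ij}$. The first $N_0$ rounds contribute at least $Nu_iu_j\rho/n$. Therefore
$$b_k\le\frac{8n}{\mu N}\,a_k,\qquad\text{where}\quad a_k=\frac{D_k}{\rho+\sum_{l<k}D_l}.$$

The cap (3) gives $D_k=O(D_{k-1}+\rho)$. So $a_k=O(1)$, and hence $a_k=O(\log(1+a_k))$. These logarithms sum to $\log(1+\sum_kD_k/\rho)$.

No coordinate of $w$ shrinks by more than a factor $4$ in a phase. Thus $q_{k,i}\le1/u_i\le4^s$, and the last logarithm is $O(L)$. We conclude that
$$\sum_kb_k=O\Big(\frac{nL}{\mu N}\Big)\le\frac\varepsilon L.\tag{8}$$
In particular, the noise required by the second data set lies in $(-\frac12,\frac12)^n$, where no clipping occurs.

**The change in the density.** On that open cube, the map $\zeta\mapsto(p,\lambda)$ is a diffeomorphism onto its image. Let the columns of $U$ be an orthonormal basis of the tangent space of $\mathcal Z$. Up to a factor that does not depend on the payoffs, the density of $(p,\lambda)$ is
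$$e^{-L\|\zeta\|^2/2}\det M,\qquad\text{where}\quad M=U^\top(\alpha\hat S+H)U .$$
Interpolate linearly between the two estimates, keeping $(p,\lambda)$ fixed. The logarithm of the Gaussian factor changes by at most $Lb_k/2$.

For the determinant, put $X=UM^{-1}U^\top$. Its $l$-th column $\xi$ satisfies $\xi^\top H\xi=\xi_l$. This implies $|X_{l'l}|\le(H_{l'}H_l)^{-1/2}$ for all $l,l'$. Also $|\partial H_l/\partial\zeta_l|\le H_l/2$. Using (4),
$$\big|(\log\det M)'\big|=\big|\mathrm{tr}\big(X(\alpha\hat S+H)'\big)\big|\le\frac{4\alpha}{W_{ij}\sqrt{H_iH_j}}+\frac{b_k}2\le\frac{8u_iu_j\sqrt{q_{k,i}q_{k,j}}}{\mu W_{ij}}+\frac{b_k}2\le\frac52b_k .$$
Epoch $k$ thus contributes at most $Lb_k$ to the log-ratio. By (8), the total is at most $\varepsilon$. ∎

### B.4 Proof of Theorem 5.1

Privacy is Lemma 5.4. For the gap, condition on the start of a phase in which $w$ is $\eta$-safe.

**The estimates are accurate.** For a fixed entry, the increments
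$$r_t\mathbb 1\{(i_t,j_t)=(i,j)\}-A_{ij}x_{t,i}y_{t,j}$$
are martingale differences bounded by $2$, with conditional variance at most $x_{t,i}y_{t,j}$. Let $E_{ij}$ be their running sum. Then $\exp(\pm\sigma E_{ij}/2-\sigma^2W_{ij}/4)$ are supermartingales.

We also have $W_{ij}\ge N_0u_iu_j/n^2$ at every update. By Ville's inequality, with probability at least $1-2d^2e^{-L}$, all entries at all updates satisfy
$$|\hat A_{ij}-A_{ij}|\le\frac\sigma2+\frac{2L}{\sigma W_{ij}}\le\frac\sigma{u_iu_j}.$$

**The cap is inactive.** Let $\bar h_k=\mathbb E_\zeta h(\alpha_k,\zeta,A)$, and let $\zeta^{(k)}$ be the noise of epoch $k$. Clipping is $1$-Lipschitz. So by Lemma 5.3(1) and Gaussian concentration for Lipschitz functions,
$$\|h(\alpha_k,\zeta^{(k)},A)-\bar h_k\|_\infty\le\sqrt\rho\qquad\text{for all }k,$$
with probability at least $1-2nJe^{-2L}$. Lemma 5.3(3) gives $\|\bar h_k-\bar h_{k-1}\|\le L^2/J\le\sqrt\rho$.

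Combining these with Lemma 5.3(2), consecutive free solutions satisfy $\sqrt{q_{k,i}}\le\sqrt{q_{k-1,i}}+5\sqrt\rho$. Hence $q_{k,i}\le50(q_{k-1,i}+\rho)$, and $\chi$ vanishes there. By uniqueness and induction on $k$, the algorithm computes the free solution in every epoch.

**Conclusion.** By Lemma 5.2, every pair played in the phase has gap at most $12\eta$, and the next phase starts from an $\eta/2$-safe pair. Phase $s$ fails with probability at most $\beta2^{-s-1}$, so all phases succeed with probability at least $1-\beta$.

Because $K^3\le d$, a phase has length
$$N_0+JN=O\Big(L^7d^2\Big(\frac{K^2}{\eta^2}+\frac1{K^2\varepsilon\eta}\Big)\Big).$$
The algorithm's $K$ minimizes this expression, so the bound holds for every $K\in[1,d^{1/3}]$. Summing over phases, the same bound holds for any round $t$ of phase $s$. Also $s=O(1+\log t)$, since phase $s-1$ lasts at least $4^{s-1}$ rounds. Solving for $\eta$ proves the theorem. ∎
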